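# About the complexity of Policy Iteration without acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Policy Iteration (PI) on Unique Sink Orientations (USOs) of the $n$-cube that may contain directed cycles. At each step, PI flips every coordinate whose edge leaves the current vertex. For acyclic orientations, Hollanders, Gerencsér, Delvenne and Jungers [HGDJ14] sharpened a bound of Mansour and Singh [MS99] to $(2+o(1))\,2^n/n$ steps. They also examined two relaxations of the problem, both of which keep an order on the vertices. We ask what remains of their bound when the order is given up and the unique sinks are kept. It is well known that PI may then cycle. But how many vertices can it visit, and does the bound survive for the runs that do reach the sink?

Our first contribution is the answer, with its leading constant: **the longest terminating run and the longest cycle of PI both have $(\frac12+o(1))\,2^n$ vertices.** The upper bound is a short count (Section 2), and the work lies in matching it (Sections 3 and 4). Acyclicity therefore saves a factor of at least $(1-o(1))\,n/4$. The longest runs that we know from earlier work have $\Omega(\sqrt2^{\,n})$ vertices [SS05], or $\Omega(1.4269^n)$ in the relaxation by order-regular matrices [GHDJ17].

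Our second contribution shows that the order $2^n$ occurs in actual 2-Player Turn-Based Stochastic Games, when both players switch at once. For every fixed discount factor above $1/2$, there are $n$-state games with terminating runs of length $\Omega(2^n)$, and others with cycles of that length (Section 5). The minimizer owns only three states. With none, PI is strongly polynomial at fixed discount [HMZ13]. Earlier work is discussed in Section 6.

## 1 Policy Iteration without acyclicity: problem and properties

### 1.1 Problem statement

We write $\oplus$ for entrywise addition modulo 2, $\bar x$ for the vertex antipodal to $x$, and $|x|$ for the number of ones in $x$.

**Definition 1** (PI map). A *USO* is an orientation of the edges of $\{0,1\}^n$ in which every sub-cube has exactly one sink. If $T^x$ is the indicator vector of the outgoing directions at $x$, the *PI map* is $f(x)=x\oplus T^x$.

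**Definition 2** (Run). A *run* is a sequence $x,f(x),f^2(x),\dots$, and its *length* is its number of distinct vertices. It *terminates* if it reaches the sink, which is the only fixed point of $f$. Otherwise it enters a *cycle* of PI.

**Problem 1.** Find the longest terminating run and the longest cycle of PI over all USOs of dimension $n$.

### 1.2 Main properties

We use the Szabó–Welzl characterization, written in terms of $f$.

**Proposition 1** (Witnesses, [SW01]). *A map $f:\{0,1\}^n\to\{0,1\}^n$ is the PI map of a USO if and only if any two distinct vertices $x,y$ have a* witness, *that is, a coordinate $k$ with $x_k\ne y_k$ and $f(x)_k=f(y)_k$.*

We call such maps *admissible*. Constant maps are admissible, and if $f$ is admissible then so is $x\mapsto f(x\oplus a)\oplus b$. We also need two known operations.

**Lemma 2** (Replacement, [SS04]). *Let $f$ be admissible. Let $Q$ be a sub-cube on which the coordinates of $f$ outside the directions of $Q$ are constant. Replacing the other coordinates, on $Q$, by any admissible map of $Q$ leaves $f$ admissible.*

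*Proof.* For $y\notin Q$, take the vertex of $Q$ that agrees with $y$ in the directions of $Q$. Their witness lies outside these directions, so it serves for $y$ and every vertex of $Q$. □

**Lemma 3** (Substitution, after [LS92, BDW22]). *Let $G=(G_0,G_1)$ be admissible on $\{0,1\}\times\{0,1\}^m$ and let $p$ be admissible on $\{0,1\}^b$. For any $u\in\{0,1\}^b$ and $\chi:\{0,1\}^b\to\{0,1\}$, the following map is admissible:*
$$(z,w)\mapsto\big(p(z)\oplus G_0(\chi(z),w)\,u,\ \ G_1(\chi(z),w)\big).$$

*Proof.* Let $(z,w)\ne(z',w')$. If $(\chi(z),w)$ and $(\chi(z'),w')$ have a witness in the second block, we keep it. Otherwise $z\neq z'$ and the two values of $G_0$ agree, so a witness of $z,z'$ for $p$ serves. □

## 2 A run covers at most half of the cube

The following count is the one used for order-regular matrices in [GHDJ17, Proposition 1]. It does not need acyclicity.

**Theorem 1.** *Every run of PI on a USO has length at most $2^{n-1}+1$.*

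*Proof.* By Proposition 1, any two images under $f$ agree in some coordinate. The image of $f$ thus contains no antipodal pair, and it contains every vertex of a run except possibly the first. □

For $n=4$, where acyclic orientations allow at most 8 vertices, the bound is attained by the run
$$1100,\ 0010,\ 1001,\ 0100,\ 0011,\ 0101,\ 0001,\ 0000,\ 1000.$$
To complete it to an admissible map, fix $1000$ and send $1110$, $1010$, $1101$, $0110$, $0111$, $1011$, $1111$ to the second through eighth vertices of the run, respectively.

## 3 The bound is asymptotically optimal in odd dimension

**Theorem 2.** *For odd $n$, there is a terminating run of length $2^{n-1}-O(\sqrt3^{\,n})$.*

We add two coordinates at a time. Each step multiplies the number of available vertices by four and the number of missed ones by only about three.

### 3.1 Adding two coordinates

Let $h$ and $g$ be admissible on $\{0,1\}^m$, and give each $x\in\{0,1\}^m$ a label $\lambda(x)\in\{\mathrm I,\mathrm{II},\mathrm{III}\}$. We define $F=E(h,g,\lambda)$ on words made of a two-bit prefix and a suffix $x$. First,
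$$F(01\,x)=00\,\overline{g(x)}.$$
For the other three prefixes, the new suffix is $h(\bar x)$ and the new prefix is given by the table.

| $\lambda(x)$ | prefix 00 | prefix 10 | prefix 11 |
|---|---|---|---|
| I | 00 | 01 | 01 |
| II | 10 | 10 | 00 |
| III | 00 | 00 | 00 |

**Lemma 4** (Extension). *The map $E(h,g,\lambda)$ is admissible for every labeling.*

*Proof.* Two words with prefix 01 get a witness from $g$. Two words with other prefixes and distinct suffixes get one from $h$. If the suffixes are equal, we use their common row of the table. Its first two entries share their first bit, its last two share their second bit, and its outer two share some bit.

It remains to compare the prefix 01 with another prefix. Its image 00 shares the second bit with each entry of column 00, the first bit with each entry of column 11, and some bit with each entry of column 10. □

**Definition 3** (Reversible map). Let $H$ contain exactly one vertex of each antipodal pair, and let $\sigma$ be a permutation of $H$. An admissible map $h$ is *reversible* for $(H,\sigma)$ if $h(y)=\sigma y$ and $h(\bar y)=\sigma^{-1}y$ for all $y\in H$.

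Let $h$ be reversible. Each $y\in H$ has four *children*, with *digits* $0,1,2,3$:
$$[y]_0=00\,y,\qquad [y]_1=00\,\bar y,\qquad [y]_2=10\,\sigma y,\qquad [y]_3=01\,y.$$
The set $H^+$ of all children again contains exactly one vertex of each antipodal pair. The *default* labeling is I on $H$ and II elsewhere. With it, $F$ acts by
$$[y]_0\to[\sigma^{-1}y]_0,\qquad [y]_1\to[y]_2\to[y]_3\to[g(y)]_1, \tag{1}$$
where the last arrow assumes $g(y)\in H$.

For $g=h$, (1) defines a permutation $\sigma^+$ of $H^+$. The antipodes of $[y]_0,[y]_1,[y]_2,[y]_3$ are then sent to $[\sigma y]_0,[\sigma^{-1}y]_3,[y]_1,[y]_2$, respectively. Hence $F$ is reversible for $(H^+,\sigma^+)$.

Starting from the zero map on one bit, we obtain at each *level* $d$ a reversible map $h_d$ in dimension $2d+1$, with $|H_d|=4^d$. We write $\sigma$ for its permutation at every level. By (1), each cycle $C$ of $\sigma$ produces two cycles at the next level:

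- $C^0$, of length $|C|$, formed by the children with digit 0;
- $C^1$, of length $3|C|$, formed by the other children.

Level $d$ therefore has $2^d$ cycles, each of length at most $3^d$. One is the fixed point $o=0\cdots0$. The others have length at least 3 and are called *proper*.

We will use three changes of label. Their only effects on $H^+$ are the following.

- An *entrance at $y$* sets $\lambda(\bar y)=\mathrm I$. It sends $[y]_1$ to $[\sigma y]_0$.
- An *exit at $y$* sets $\lambda(\sigma^2y)=\mathrm{II}$. It sends both $[\sigma^2y]_0$ and $[\sigma y]_2$ to $[y]_2$.
- The *stop* sets $\lambda(o)=\mathrm{III}$. It sends $[o]_2$ to the fixed point $[o]_0$.

### 3.2 Joining the cycles

An exit redirects two vertices, so the run must avoid one of them. We keep room for this in every cycle.

**Definition 4** (Gap). A *gap* of a run in a proper cycle is a pair $(y,\sigma y)$ of vertices of that cycle which are consecutive on the run, and such that $\sigma^2y$ is not on the run.

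*Proof of Theorem 2.* We construct an admissible map $f_d$ with a run $R_d\subseteq H_d$ that terminates at $o$ and has a chosen gap in every proper cycle. We start with $f_0=h_0$ and $R_0=(o)$.

Let $f_{d+1}=E(h_d,f_d,\lambda)$. Here $\lambda$ is the default labeling, modified by the stop and, for each chosen gap $(y,\sigma y)$, by an entrance at $y$ and an exit at $\sigma y$. We obtain $R_{d+1}$ by *expanding* $R_d$ as follows.

- A vertex $v\ne o$ outside the chosen gaps becomes $[v]_1,[v]_2,[v]_3$.
- The vertex $o$ becomes $[o]_1,[o]_2,[o]_0$.
- The chosen gap $(y,\sigma y)$ of a cycle $C$ becomes
$$[y]_1,\quad [\sigma y]_0,\ [y]_0,\ \dots,\ [\sigma^3y]_0,\quad [\sigma y]_2,\ [\sigma y]_3.$$
The middle part follows $C^0$ and omits only $[\sigma^2y]_0$.

This is a run of $f_{d+1}$ by (1). Indeed, the second vertex redirected by each exit is $[\sigma^2y]_2$, which does not occur because $\sigma^2y\notin R_d$.

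As new gaps we choose $([\sigma^4y]_0,[\sigma^3y]_0)$ in $C^0$, $([\sigma y]_2,[\sigma y]_3)$ in $C^1$, and $([o]_1,[o]_2)$ in $\{o\}^1$. The next vertices of these cycles are $[\sigma^2y]_0$, $[\sigma^2y]_1$ and $[o]_3$, none of which is on $R_{d+1}$.

Let $\nu_d=|H_d\setminus R_d|$. The new run misses three children of each missed vertex, four vertices for each proper cycle, and $[o]_3$. Thus $\nu_0=0$ and $\nu_{d+1}=3\nu_d+4(2^d-1)+1$, which gives
$$\nu_d=\tfrac12(5\cdot3^d+3)-2^{d+2}.$$
For $n=2d+1$, the run has length $4^d-\nu_d=2^{n-1}-O(3^d)$. □

## 4 The same holds in every dimension, and for cycles

**Theorem 3.** *For every large $n$, there is a USO with a terminating run of length $(1-O(n^{-1/2}))\,2^{n-1}$, and a USO on which PI has a cycle of such a length.*

We replace one coordinate by a block of $b$ coordinates that can carry almost $2^{b-1}$ different loads. We then traverse the run of Section 3 once for each nonzero load.

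### 4.1 A block that carries a load

**Lemma 5** (Carrier). *For $b\ge3$, there are an admissible map $p$ on $\{0,1\}^b$, a vector $u$, and a set $K\ni0$ of size $(1-O(b^{-1/2}))\,2^{b-1}$ with the following properties. The sets $K$ and $K\oplus u$ are disjoint, $p$ maps each of them bijectively onto $K$, and $p(0)=p(u)=0$.*

*Proof.* Let $a$ be the largest odd integer with $a\le b$, and let $\theta<1$ be close to 1. For $x\in\{0,1\}^a$, with indices modulo $a$, the system
$$w_j=1+\theta(-1)^{x_j}|w_{j-1}| \tag{2}$$
has a unique real solution, by contraction. Set $\varphi(x)_j=1$ if $w_{j-1}<0$, and $\varphi(x)_j=0$ otherwise.

**Admissibility.** Suppose that $x\ne x'$ have no witness, and let $w,w'$ be their solutions. Wherever $x_j\ne x'_j$, exactly one of $w_{j-1},w'_{j-1}$ is negative. It follows that $|w_j-w'_j|\le\theta|w_{j-1}-w'_{j-1}|$ for every $j$. Hence $w=w'$ and $\varphi(x)=\varphi(x')$, a contradiction.

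**The lower half.** Let $|x|<a/2$. The sums $W_j=\sum_{i\ge0}\theta^i(-1)^{x_{j-i}}$ are positive for $\theta$ close to 1, so $w_j=(-1)^{x_j}W_j$ solves (2). Thus $\varphi$ rotates $x$ by one position.

**The upper half.** Let $|y|<a/2$. Reading 0 as an opening bracket and 1 as a closing one, match every 1 of $y$ cyclically with a 0. Change the unmatched zeros to ones and call the result $x$, so that $|x|=a-|y|$. The linear system
$$w_j=1+\theta(-1)^{x_j+y_{j-1}}w_{j-1}$$
has determinant $1+\theta^a$, because $|x|+|y|$ is odd. At $\theta=1$ its solution is $w_j=(-1)^{y_j}(N_j+\frac12)$, where $N_j$ counts the matched pairs that are open between positions $j$ and $j+1$.

These signs persist for $\theta$ close to 1, so the solution satisfies (2) and $\varphi(x)=\varphi(y)$. By counting, $\varphi$ maps the upper half bijectively onto the lower half, with $|\varphi(x)|=a-|x|$.

**The block.** If $b=a$, take $p=\varphi$. If $b=a+1$, obtain $p(x,\xi)$ from $(\varphi(x),\xi)$ by exchanging the first and last coordinates. Witnesses for $\varphi$ other than the first coordinate remain valid. In the remaining cases $\varphi(x)_1=\varphi(x')_1$. The last coordinate is then a witness if $\xi\ne\xi'$, and the first is one otherwise.

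Let $u$ have ones on the first $a$ coordinates only, and let $K=\{z:|z|<a/2\}$. Then $K$ and $K\oplus u$ are disjoint, $p$ is injective on each, and $|p(z)|=|p(z\oplus u)|=|z|$ for $z\in K$. Finally, $K$ is the lower half of the cube, without the middle layer if $b$ is even. □

### 4.2 Repeating the run

*Proof of Theorem 3.* Choose $b=n/10+O(1)$ with the parity of $n$. Write $n=2d+2+b$, $j=\lfloor d/2\rfloor$ and $M=|K|-1$.

**Two cycles near the ends of the run.** Let $A$ and $B$ be the proper cycles of level $j$ whose chosen gaps come first and last on $R_j$. Their descendants at level $d$ with only nonzero further digits form cycles $A_*$ and $B_*$.

The chosen gaps of $C^0$ and $C^1$ always lie in the expansion of the gap of $C$. Therefore $R_{d+1}$ follows $A_*^0$ inside the iterated expansion of the gap of $A$, and $B_*^0$ inside that of $B$. Call the portion of $R_{d+1}$ between these two expansions the *main part*.

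A chosen gap of $R_j$, or its vertex $o$, expands to at most $3^j4^{d+1-j}$ vertices. Every other vertex of $R_j$ expands to $3^{d+1-j}$. So the main part has
$$\big(1-O((3/4)^{d/2})\big)\,4^{d+1} \tag{3}$$
vertices.

**Free vertices.** Call $y\in A_*\cup B_*$ *free* if it is not on $R_d$ and does not directly follow the chosen gap in its cycle. For free $y$, the run $R_{d+1}$ contains $[y]_0$ and no other child of $y$. Moreover, $\bar y$ and $\sigma y$ have their default labels.

Each of $A,B$ has a vertex outside $R_j$. Its descendants at level $d$ with nonzero digits are all free, with at most one exception.

Let the *tail* of a vertex of level $d$ be what remains after deleting its first $2b+2$ coordinates. We make two choices.

- We take distinct free $x_1,\dots,x_M\in A_*$ with a common tail. To do so, fix all but the last $b+1$ digits, and let those range over $\{1,3\}$ with an even number of ones. This gives $2^b>M$ candidates.
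- We take free $y_1,\dots,y_M\in B_*$ with last digit 1 and distinct tails. This is possible among the descendants above, because $3^{d-j-1}-1\ge4^{b+1}M$ for large $n$. Each $\sigma y_i$ has last digit 2, so it is none of the $y_k$. It also lies outside $R_d$.

There is an admissible map $q$ with $q(y_i)=\bar x_i$ for all $i$. Indeed, any map that depends only on the tail, and whose values share one tail, is admissible.

**Threads.** Apply Lemma 3 to the second coordinate of $f_{d+1}$, with $p,u$ from Lemma 5 and with $\chi=0$ exactly on $K$. Write the new vertices as $(e,z,x)$, where $e$ is the first bit. For $z\in K\cup(K\oplus u)$, this vertex lies *over* $(e,\chi(z),x)$ and has *load* $z\oplus\chi(z)u\in K$.

At each step the underlying vertex follows $f_{d+1}$, and the load undergoes a permutation of $K$ that fixes 0. We thus get $M$ disjoint copies of $R_{d+1}$ with nonzero loads, which we call *threads* $1,\dots,M$.

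**Linking the threads.** Now add exits at $y_1,\dots,y_M$ to the labeling before making the substitution. Each $[\sigma^2y_i]_0$ lies on $R_{d+1}$, and these are the only vertices of $R_{d+1}$ affected. Then apply Lemma 2 to the following pairwise disjoint sub-cubes.

1. For each $i$ and $z\in K$, the two vertices $(*,z,\sigma^2y_i)$ have the same image. Reset its first bit to 0, unless $(0,z,\sigma^2y_i)$ is on thread $i$.
2. On the sub-cube $(1,*,\sigma y_i)$, all images have the form $(0,*,y_i)$. Make the middle block equal to $u$.
3. On the sub-cube $(0,u,*)$, all images have the form $(0,0,*)$. Replace the last block by $q$.
4. On the sub-cube $(1,*,\sigma x_i)$, all images have the form $(0,*,x_i)$. Make them equal to the vertex of thread $i+1$ over $[x_i]_0$, with indices modulo $M$.

No thread meets the sub-cubes in items 2–4. By item 1, thread $i$ takes exit $i$ and ignores the other new exits. It then passes through
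$$(1,\cdot,\sigma y_i)\to(0,u,y_i)\to(0,0,\bar x_i)\to(1,0,\sigma x_i)$$
and joins thread $i+1$ before its main part. We obtain a cycle containing all $M$ main parts. By (3), its length is $(1-O(n^{-1/2}))\,2^{n-1}$.

**Termination.** For a terminating run, omit exit $M$ and the changes attached to it. On the sub-cube $(1,*,o)$, where all images have the form $(0,*,o)$, make the middle block 0. Thread $M$ then ends at the fixed point $(0,0,o)$. □

## 5 Stochastic games have runs of order $2^n$

We consider games with $n$ states, each having two actions and belonging to the maximizer or the minimizer. Given a discount factor $\gamma<1$, action $a$ at state $s$ is described by an affine function $Q_{s,a}(v)$ of $v\in\mathbb R^n$. Its constant term is the reward, and its coefficients are nonnegative with sum $\gamma$.

A policy $\pi$ picks one action at every state. Its value $v^\pi$ solves $v(s)=Q_{s,\pi(s)}(v)$. PI switches every state whose owner prefers the other action at $v^\pi$. The game is *nondegenerate* if no policy has a tie.

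For a nondegenerate game the PI map is admissible (compare [GR05]). To see this, take $\pi\ne\pi'$, whose values differ by nondegeneracy. Choose $s$ maximizing $|v^\pi(s)-v^{\pi'}(s)|$, say with $v^\pi(s)-v^{\pi'}(s)=\rho>0$. Each $Q_{s,a}$ changes by at most $\gamma\rho$ between the two values. Hence $Q_{s,\pi(s)}>Q_{s,\pi'(s)}$ at both, and $s$ is a witness.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $\gamma\in(\frac12,1)$ and every large $n$, some nondegenerate $n$-state game with discount $\gamma$ has a terminating run of length at least $c\,2^n$. Another has a cycle of length at least $c\,2^n$. In both, the minimizer owns three states.*

By Theorem 1, this order is optimal. To reach it, we can afford one state per stored bit and only a bounded number of further states.

### 5.1 Games simulate circuits

**Definition 5** (Circuit). A *circuit* consists of *latches* and *registers*. A register of length $m$ has *cells* $\xi_1,\dots,\xi_m$. Latches and cells take the values $\pm1$.

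Each register has an input $\tau_0$, which is an integer affine form in the latches, and *taps* $\tau_k=\tau_0\xi_1\cdots\xi_k$ for $0\le k\le m$. Each latch $g$ has an integer affine form $\phi_g$ in the latches and taps. One step performs the simultaneous updates
$$g\leftarrow\operatorname{sign}\phi_g,\qquad \xi_k\leftarrow\tau_{k-1}.$$
We only consider trajectories on which $\tau_0=\pm1$ and $\phi_g\neq0$. One latch $P$ is called the *power*.

**Lemma 6** (Simulation).** *Let $\gamma\in(\frac12,1)$, and take a trajectory of a circuit with $L$ latches and $m$ cells in total. Some nondegenerate game with $3L+m+7$ states, three of them the minimizer's, has a run whose policies encode the successive configurations, up to the first one with $P=-1$. If such a configuration occurs, the run terminates.*

*Proof.* **The game.** Let $\langle v\rangle$ be the mean of $v$. The indices $i,j$ are taken modulo 3.

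A reference state $s_0$ has actions $\gamma\langle v\rangle$ and $\gamma\langle v\rangle-1$, and always plays the first. There is one *data state* per cell and three data states $g_0,g_1,g_2$ per latch. All these states belong to the maximizer. A data state $s$ has actions $\pm1$, with
$$Q_{s,\pm1}=\gamma\langle v\rangle\pm a_s$$
for a linear form $a_s$ given below. The form $y_s=v(s)-v(s_0)$ thus equals $\pi(s)a_s$ at $v^\pi$.

The *clock* consists of states $S_j$ of the maximizer and $S'_j$ of the minimizer. Let $\delta>0$ be small, $w=(\gamma-\frac12)\langle v\rangle$ and $e_j=\delta y_{P_{j-1}}$. The clock actions are as follows.

| | rest | tick |
|---|---|---|
| $S_j$ | $w+\frac12v(S'_{j+1})$ | $w+\frac12v(S'_{j-1})-3+e_j$ |
| $S'_j$ | $w+\frac12v(S_{j+1})$ | $w+\frac12v(S_{j-1})+3-e_j$ |

Put $D_j=\frac12(v(S_j)-v(S'_j))$ and $c_j=-\frac19(2D_j+D_{j+1})$. We represent the quantities of the circuit by
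$$\hat1=\sum_jc_j,\qquad \hat g=\delta^{-1}\sum_jy_{g_j},\qquad \hat\tau_k=\delta^{-k-1}y_{\xi_k}\quad(k\ge1),$$
and define $\hat\tau_0$ and $\hat\phi_g$ by linearity. Finally, set
$$a_{\xi_k}=\delta^{k+1}\hat\tau_{k-1},\qquad a_{g_j}=\delta c_j+\delta^{m+2}\hat\phi_g.$$
The coefficients of $a_s$ and $e_j$ are $O(\delta)$ and sum to zero. For small $\delta$, every action therefore has positive coefficients with sum $\gamma$. Here and below, implied constants depend only on the circuit.

**The clock.** In *phase $i$*, the states $S_i,S'_i$ tick and the other four rest. Solving their equations gives $v(S_j)+v(S'_j)=4w$ and
$$(D_i,D_{i+1},D_{i-1})=\kappa\,(-4,-1,2),\qquad\kappa=1-e_i/3.$$
So $c_i=\kappa$ and the other $c_j$ vanish. For either player, the gain of ticking over resting at index $j$ is $\frac12(D_{j+1}-D_{j-1})-3+e_j$. This equals
$$e_{i+1}-e_i\quad\text{for }j=i+1,\qquad -\tfrac32\kappa-3+e_j\quad\text{otherwise}. \tag{4}$$

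**One step.** A policy in phase $i$ encodes each latch $g$ by $\pi(g_i)$, and each cell by its own action. At its value, $\hat\tau_k=\xi_k\hat\tau_{k-1}$.

Let $Z$ be the maximum of $|\kappa|$ and all $|\hat g|$. Then $\hat\phi_g=O(Z)$ and $\hat g=\kappa g+O(\delta Z)$, so $Z\le2|\kappa|$. This gives $e_j=O(\delta^2|\kappa|)$ and $\kappa=1+O(\delta^2)$. Every hatted form is therefore within $O(\delta)$ of the integer it represents.

Consequently, $g_{i+1}$ chooses $\operatorname{sign}\phi_g$ and the cell $\xi_k$ chooses $\tau_{k-1}$. Also $e_{i+1}-e_i=\delta^2(P+O(\delta))$. By (4), the clock moves to phase $i+1$ if $P=1$, and all clock states move to rest if $P=-1$. No comparison is a tie.

**Termination.** When all clock states rest, $D_j=c_j=0$. The same estimate gives $Z=0$ and $e_j=0$, so ticking has gain $-3$ whatever the data states play.

A small generic perturbation of the rewards makes the game nondegenerate and preserves these finitely many strict inequalities. Once the clock rests, only the maximizer switches. The run is then ordinary PI on a Markov Decision Process, and it terminates. □

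### 5.2 A counter with boundedly many latches

**Lemma 7** (Counter). *For every large $m$, there is a circuit with $O(1)$ latches and at most $m$ cells that has a periodic trajectory of least period at least $2^{m-11}$.*

*Proof.* **Registers.** Say that a register *writes* the bit $u(t)$ when $\tau_0(t)=(-1)^{u(t)}$. Let $\Delta u(t)=u(t)+u(t-1)$ over $\mathbb F_2$. The update rule gives $\tau_k(t)=\tau_{k-1}(t)\tau_{k-1}(t-1)$, so
$$\tau_k(t)=(-1)^{\Delta^ku(t)}.$$
Thus $\tau_0,\dots,\tau_k$ and the last $k+1$ bits written determine each other. Call a conjunction of conditions on taps a *test*. One test decides whether the last $k+1$ bits form a prescribed word.

**Control.** Consider an automaton whose state determines the bits written, and whose next state depends on its state and on some tests. If it has boundedly many states and tests, then boundedly many latches implement it.

Indeed, for each state and each set of tests, let a latch record whether that state was current and all those tests held at the previous step. By inclusion–exclusion, the $\pm1$ indicator of each current state is an integer affine form in the latches, and so is each register input. A conjunction of $\pm1$-valued forms $\psi_1,\dots,\psi_k$ is computed by the sign of $\sum_i\psi_i-k+1$, which is never zero.

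It therefore suffices to describe such an automaton. It will use two registers.

**The first register counts.** Its length is $2^r$, with $r$ large. Put $\beta=2^r+1$. Since $\Delta^{2^r}u(t)=u(t)+u(t-2^r)$, the automaton can *read* $u(t-\beta)$ when it chooses $u(t)$.

Let $\ell=r+2$, $\mu=1^\ell0$ and $k=\beta-\ell-1$. For $0\le x\le2^{k-2}$, let $\mathrm{bin}(x)$ be the $k$-bit expansion of $x$, least significant bit first. Call $x$ *clean* if this word avoids $1^\ell$.

Starting from $x=0$ and stopping at $2^{k-2}$, each round of $\beta$ steps reads $\mathrm{bin}(x)\mu$ and writes $\mathrm{bin}(x')\mu$, as follows.

- If $x$ is clean, the prefix $1^j0$ becomes $0^j1$.
- Otherwise, the prefix $0^j1^\ell0$ becomes $0^{j+\ell}1$.

The rest is copied. By induction, the first block of ones in $\mathrm{bin}(x')$ has length at most $\ell$, and its later blocks have length less than $\ell$. Moreover, $\mathrm{bin}(x')$ is nonzero and ends in 0.

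So if $\mu$ is completed when the first block of ones written in a round closes, then $x'$ is not clean. Any later completion of $\mu$ ends the round. One test for $\mu$ and boundedly many states thus control the process.

Only unclean numbers are skipped. At least $2^{k-2}(1-\beta2^{-\ell})\ge2^{k-3}$ numbers below $2^{k-2}$ are clean. The count therefore lasts at least $\beta2^{k-3}\ge2^{\beta-6}$ steps.

**Its period is adjustable.** During the count, the pair formed by the state and the last $\beta$ bits never repeats, since the process is deterministic and $x$ increases. One more test can therefore interrupt it at any prescribed time.

The automaton then writes a 1, writes zeros until the last $\beta$ bits vanish, writes ones until the last $\ell$ bits are ones, and writes a 0. This restores $\mathrm{bin}(0)\mu$ in exactly $\beta+\ell+2$ steps. Hence, for any integer $\Pi\in[2\beta,2^{\beta-6}]$, it can emit a *pulse* exactly once every $\Pi$ steps.

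**The second register.** Its length is $m'\le2^r-7$. Put $k'=m'+1$. It writes
$$u'(t)=\Delta^{m'}u'(t-1)+\varepsilon(t). \tag{5}$$
For $\varepsilon=0$, this is an invertible linear recurrence of order $k'$, so its solutions have a common period less than $2^{k'}\le2^{\beta-7}$. Choose $\Pi\in[2^{\beta-7},2^{\beta-6}]$ to be a multiple of that period.

Let $X^i$ be the $k'$ bits written from time $i\Pi$ on. We prescribe
$$\varepsilon(i\Pi+j)=\prod_{l<j}(1+X^i_l)\quad(0\le j<k'),$$
and $\varepsilon=0$ at all other times. If $\varepsilon$ stayed zero after $X^i$, the next block would again be $X^i$. By linearity of (5), it follows that $X^i=\Psi(X^{i+1})$, where
$$\Psi(X)_j=X_j+\prod_{l<j}(1+X_l)+\big(\text{terms of degree}<j\text{ in }X_0,\dots,X_{j-1}\big).$$
The increment of $X_j$ sums to 1 over all choices of the first $j$ bits. So if $\Psi$ is a single cycle on the first $j$ bits, then $\Psi^{2^j}$ flips $X_j$. By induction, $\Psi$ is a single cycle of length $2^{k'}$.

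To produce $\varepsilon$, the automaton raises it at each pulse and lowers it once a 1 has been written. The only exception is $X^i=0$. This arises from exactly one word of $k'$ bits before the pulse. A test detects that word, and the automaton then writes zeros until the next pulse.

**The period.** It is at least $\Pi2^{k'}\ge2^{2^r+m'-5}$. Take $2^r\le m<2^{r+1}$ and $m'=\min(m-2^r,\,2^r-7)$, so that $2^r+m'\ge m-6$. □

*Proof of Theorem 4.* Apply Lemma 7 with $m=n-O(1)$, add a power latch, and apply Lemma 6. Isolated states of the maximizer bring the total to $n$.

If the power is always $1$, the run enters a cycle at least as long as the period of the counter. For termination, let $\phi_P$ be negative at exactly one configuration of that period, which is the negation of a conjunction. Start just after this configuration. The run then covers the whole period before it terminates. □

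*Remark.* The range of $\gamma$ cannot be enlarged. Let $\gamma\le\frac12$, and suppose that a run in a nondegenerate game has not terminated at time $t$. Choose the state $s$ whose values from time $t$ on have the largest range $\rho$. Each $Q_{s,a}$ has range at most $\rho/2$. So both actions occur at $s$, and one of them is preferred throughout. Hence $s$ makes its last switch at time $t$, and there are at most $n$ steps.

## 6 Cycling is known from games and complementarity problems

The bound of [HGDJ14] applies to games when one player switches and the other responds optimally, which restores acyclicity. Switching for both players at once is the method of Pollatschek and Avi-Itzhak [PA69]. Van der Wal [Wal78] and Condon [Con93] showed that it can fail to converge.

On P-matrix linear complementarity problems, PI is the Newton-min method, for which Ben Gharbia and Gilbert [BG12] found cycles of length linear in the dimension. For absolute value equations $z-A|z|=b$, the same method ends within $n+1$ iterations when $\|A\|_\infty<\frac12$, and can cycle for larger norms [GBRS15, RR20]. The remark above is the analogue of that bound. Our clock and the system (2) are relatives of the cyclic example in [GBRS15]. These works concern whether the method converges. We know of no earlier result giving the order of its longest run or cycle.

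Several other ingredients are borrowed. Lemma 4 is built on the cyclic 3-cube of Stickney and Watson [SW78], and Lemma 5 uses a cyclic form of the bracket matching of [GK76]. Our registers are Klee–Minty chains like those of Melekopoglou and Condon [MC94]. Fearnley and Savani [FS15] simulated circuits with a variant of PI, at polynomial overhead. The single-cycle criterion for $\Psi$ is standard [KS02].

## 7 Summary and perspectives

The table compares the settings.

| Setting | Longest terminating run | Longest cycle |
|---|---|---|
| Acyclic USOs [HGDJ14] | at most $(2+o(1))\,2^n/n$ | none |
| All USOs | $(\frac12+o(1))\,2^n$ | $(\frac12+o(1))\,2^n$ |
| Games, simultaneous switches, fixed $\gamma>\frac12$ | $\Theta(2^n)$ | $\Theta(2^n)$ |

The factor $1/n$ in the acyclic bound thus depends on acyclicity. It does not follow from unique sinks and termination, even for orientations that come from games.

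We have not shown that $2^{n-1}+1$ is attained exactly for $n\ge5$. If it is, USOs admit a closed formula of the kind that the Fibonacci conjecture, refuted in [HGDJ14], sought for the acyclic case. The best constant in Theorem 4 also remains unknown, and ours is very small.

## References

[BDW22] M. Borzechowski, J. Doolittle, and S. Weber. A universal construction for unique sink orientations. Preprint, 2022.

[BG12] I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134, 2012.

[Con93] A. Condon. On algorithms for simple stochastic games. In *Advances in Computational Complexity Theory*, 1993.

[FS15] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

[GBRS15] A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel. Solving piecewise linear equations in abs-normal form. *Linear Algebra and its Applications*, 471, 2015.

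[GHDJ17] B. Gerencsér, R. Hollanders, J.-C. Delvenne, and R. M. Jungers. A complexity analysis of Policy Iteration through combinatorial matrices arising from Unique Sink Orientations. *Journal of Discrete Algorithms*, 44, 2017.

[GK76] C. Greene and D. J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory A*, 20, 1976.

[GR05] B. Gärtner and L. Rüst. Simple stochastic games and P-matrix generalized linear complementarity problems. *FCT*, 2005.

[HGDJ14] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. About upper bounds on the complexity of Policy Iteration. Preprint, 2014.

[HMZ13] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60, 2013.

[KS02] A. Klimov and A. Shamir. A new class of invertible mappings. *CHES*, 2002.

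[LS92] J. C. Lagarias and P. W. Shor. Keller's cube-tiling conjecture is false in high dimensions. *Bulletin of the AMS*, 27, 1992.

[MC94] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6, 1994.

[MS99] Y. Mansour and S. Singh. On the complexity of Policy Iteration. *UAI*, 1999.

[PA69] M. A. Pollatschek and B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. *Management Science*, 15, 1969.

[RR20] M. Radons and S. M. Rump. Convergence results for some piecewise linear solvers. arXiv:2012.02520, 2020.

[SS04] I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete & Computational Geometry*, 31, 2004.

[SS05] I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. *IPCO*, 2005.

[SW78] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3, 1978.

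[SW01] T. Szabó and E. Welzl. Unique sink orientations of cubes. *FOCS*, 2001.

[Wal78] J. van der Wal. Discounted Markov games: generalized policy iteration method. *Journal of Optimization Theory and Applications*, 25, 1978.
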